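# Certified Robustness for Regression on Circles and Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a regressor by averaging its outputs under Gaussian noise of scale $\sigma$, and recent certificates express the resulting robustness through the output variance. Angle prediction is a principal benchmark for these certificates, yet they treat an angle as a real number. In this work, we ask what periodicity costs. We require a predictor to return the circular mean, or its analogue on a compact output space $\mathcal Y$, wherever the variance is at most $C$. We then determine the worst-case fraction of inputs at which the best such predictor can be moved by more than $\epsilon$ with a perturbation of norm $R$. For small $R$, this fraction is zero if $\mathcal Y$ is contractible. Otherwise it has order
$$\frac R\sigma\left(\frac{R\sqrt C}{\sigma\epsilon}\right)^k,$$
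where $\pi_k(\mathcal Y)$ is the first nontrivial homotopy group. The constants do not depend on the input dimension. A black-box predictor with a finite-sample certificate attains the rate, and the lower bound holds even with full knowledge of the model and the test distribution.

## 1 Introduction

Many regression systems predict a heading, a gaze direction, or the pose of an object. Like classifiers, they can be misled by small input perturbations. Randomized smoothing (Cohen et al., 2019) offers a defense that needs only evaluations of the model. For real outputs, Zhang and Frank (2026) show that if the base model has variance at most $C$ under the noise, then a perturbation of norm $R$ moves its smoothed mean by at most
$$\Delta(R)=\sqrt{C\,(e^{R^2/\sigma^2}-1)}. \tag{1}$$
They sharpen this bound using gradients and output bounds, and evaluate it on the rotation angle of MNIST digits.

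Their certificate treats that angle as a number in $[-\pi,\pi]$, and they note that it does not use periodicity. The distinction matters. Averaging angles as numbers is always stable, but it can return the direction opposite to a nearly unanimous prediction. The circular mean, which they use in their attack experiments, avoids this error, but it can be non-robust at every input. It is natural to ask whether some other rule has both virtues and, if not, how close a rule can come.

In this work, we answer this question for the circle and for every compact connected manifold of outputs. Some failures are unavoidable, and their frequency is governed by one integer $k$, the lowest dimension in which the output space has a non-contractible sphere. Angles and three-dimensional rotations have $k=1$, and their failure rate is quadratic in $R$. Directions in space have $k=2$, and their rate is cubic. The variance enters through the $k$-th power of the shift (1).

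## 2 Related Work

**Randomized smoothing for regression.** Certificates are available for quantiles (Chiang et al., 2020), trimmed means (Rekavandi et al., 2024), and means with variance and gradient information (Zhang and Frank, 2026). Center smoothing (Kumar and Goldstein, 2021) allows any metric output space, and is informative at inputs where the noisy outputs concentrate. These works bound the shift of a given rule at a given input. We optimize over all rules and bound the fraction of failures, without assuming that the outputs concentrate at the test inputs.

**Topological obstructions to averaging.** It is classical that topology can prevent continuous averaging (Eckmann, 1954; Chichilnisky and Heal, 1983). Related obstructions affect rotation outputs in neural networks (Zhou et al., 2019; Xiang and Li, 2020). Closest to our question, Ellis (2013) gives lower bounds on the dimension and Hausdorff measure of the singular sets of statistics, including location statistics on spheres. The existence of singularities is therefore not new. Our contribution is a pair of matching bounds for smoothing, in terms of radius, tolerance and variance. We know of no earlier such bounds, even for the circle.

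**Geometric tools.** We use the grid projections of Federer and Fleming (1960) and the randomly translated singular retractions of Hardt and Lin (1987). Applied directly to the smoothed mean, such a retraction gives a failure rate of $O((R/\sigma\epsilon)^{k+1})$. For small radii, the optimal rate is lower by a factor of order $\epsilon C^{k/2}$. Our worst-case function opens gaps in Moore's (1900) space-filling curve, in the spirit of Osgood (1903).

## 3 Preliminaries

**Notation and Setup.** The output space $\mathcal Y\subset\mathbb R^n$ is compact, connected, and has more than one point. Write $\|\cdot\|$ for the Euclidean norm and $\mathcal Y_r$ for the closed $r$-neighborhood of $\mathcal Y$. We assume that, for some $\eta\in(0,1/3]$, the nearest-point projection $\Pi:\mathcal Y_{3\eta}\to\mathcal Y$ is well defined and $2$-Lipschitz. This holds for all sets of positive reach, including convex sets and smooth compact submanifolds (Federer, 1959, Theorem 4.8).

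Let $k$ be the least $j\ge1$ for which some continuous map $S^j\to\mathcal Y$ is not null-homotopic. Either $k\le n-1$, or there is no such $j$ and $\mathcal Y$ is contractible (Lemma A.4). In the latter case we put $k=\infty$.

The letters $c$ and $K$ denote small and large positive constants. They depend only on $\mathcal Y$ and may change between occurrences. We write $\Phi$ for the standard normal distribution function.

**Randomized Smoothing.** A base regressor is a Borel map $f:\mathbb R^d\to\mathcal Y$. With $\mathbf e\sim\mathcal N(0,\sigma^2I)$, put
$$m(z)=\mathbb E f(z+\mathbf e),\qquad v(z)=\mathbb E\|f(z+\mathbf e)-m(z)\|^2.$$
Since $m(z)$ need not belong to $\mathcal Y$, we measure variance about the best admissible output:
$$V(z)=\min_{y\in\mathcal Y}\mathbb E\|f(z+\mathbf e)-y\|^2=v(z)+\operatorname{dist}(m(z),\mathcal Y)^2.$$
When $V(z)\le\eta^2$, the minimizer is the *projected mean* $\Pi(m(z))$. For an interval, these are the usual variance and mean. For the unit circle, $\Pi(m)=m/\|m\|$ is the circular mean.

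**Threat Model and Certification Goal.** A predictor is a Borel map $g:\mathbb R^d\to\mathcal Y$. Following the prediction-centered criterion of Zhang and Frank, we call $g$ *robust at $z$* if
$$\|g(z+\delta)-g(z)\|\le\epsilon\quad\text{whenever }\|\delta\|\le R.$$
The set of non-robust inputs is analytic, hence universally measurable. We abbreviate
$$\Lambda=\frac{R}{\sigma\epsilon},\qquad \ell=\sqrt{\log(1/C)}.$$

## 4 Faithful Smoothing via Worst-Case Analysis

### 4.1 Constraint Specification

A constant predictor is robust everywhere, so we must tie $g$ to $f$. We call $g$ *faithful* if
$$g(z)=\Pi(m(z))\quad\text{whenever }V(z)\le C.$$
The *optimal failure rate* is
$$\mathcal F=\sup_{f,\mu}\ \inf_{g\text{ faithful}}\ \mu\{z:g\text{ is not robust at }z\}, \tag{2}$$
where $\mu$ ranges over test distributions on $\mathbb R^d$. The predictor in (2) may depend on all of $f$ and $\mu$. Lower bounds on $\mathcal F$ thus concern actual adversarial examples, whatever certificate is used.

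### 4.2 Methodology: Cuts and Singular Retractions

Two devices connect averages in $\mathbb R^n$ with outputs in $\mathcal Y$. A *cut* is a set of codimension $k$ whose removal lets us unroll $\mathcal Y$ into a convex set, where averaging is stable. On the circle it is a branch cut for the angle. A *singular retraction* maps the ambient space to $\mathcal Y$ and is continuous off a set of codimension $k+1$. On the circle it is radial projection from an interior point.

We obtain both from a cubical grid. Appendix A defines a projection $P_j$ onto the $j$-dimensional faces of the grid, and a number $\tau_j(x)$ measuring the distance from $x$ to the discontinuities of $P_j$. It also constructs Lipschitz maps $\beta,\gamma$ into $\mathcal Y$. The map $P_{k-1}$ unrolls, $\beta$ approximately undoes this, and $\gamma\circ P_k$ is an approximate singular retraction.

## 5 Worst-Case Failure Rate

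### 5.1 Warm-up: Two Ways to Average an Angle

Identify the circle with the unit complex numbers.

**Proposition 5.1 (Standard Rules).** *Let $\epsilon<2$.*

1. *For every $R>0$, there is a base regressor whose circular mean is non-robust at every input.*
2. *For every $C>0$, there is a base regressor and an input with $V(z)\le C$ at which $\exp(i\,\mathbb E\operatorname{Arg}f(z+\mathbf e))$ is antipodal to the circular mean.*

*Proof.* For $f(x)=e^{i\pi x_1/R}$, the mean $m(z)$ is a positive multiple of $f(z)$. The circular mean is therefore $f$, which changes sign when $z_1$ increases by $R$. For the second claim, take $f(x)=-e^{i\sqrt Cx_1/\sigma}$ and $z=0$. Then $V(0)\le C$ and the circular mean is $-1$, while $\mathbb E\operatorname{Arg}f(\mathbf e)=0$ by symmetry. ∎

The first example defeats every rule that is a rotation-equivariant function of the output distribution. We will break the symmetry with a random seed.

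### 5.2 The Optimal Rate

**Theorem 5.2 (Optimal Failure Rate).** *Suppose $0<C,\epsilon\le c$ and $0<\Lambda\le c\ell$.*

1. *If $\mathcal Y$ is contractible, then $\mathcal F=0$.*
2. *Otherwise, for every $d\ge k+1$,*
$$c\,\epsilon\min\{1,\Lambda\}^{k+1}C^{k/2}e^{c\Lambda^2}\ \le\ \mathcal F\ \le\ K\,\epsilon\min\{1,\Lambda\}^{k+1}C^{k/2}e^{K\Lambda^2}. \tag{3}$$

Part 1 is proved in Appendix B. Part 2 combines Propositions 5.3 and 5.4 below. For $\Lambda\le1$, the bounds agree up to a constant factor and give the following rates.

| Output space | $k$ | Order of $\mathcal F$ |
|---|---|---|
| Interval or convex body | $\infty$ | $0$ |
| Angles $S^1$, tori, rotations $SO(3)$ | $1$ | $R^2\sqrt C/(\sigma^2\epsilon)$ |
| Directions $S^2$ | $2$ | $R^3C/(\sigma^3\epsilon^2)$ |
| Unit vectors $S^j$ | $j$ | $R^{j+1}C^{j/2}/(\sigma^{j+1}\epsilon^j)$ |

For larger $\Lambda$, they agree up to constant factors and a constant rescaling of $R$. In that sense, both equal
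$$\epsilon\,\min\{1,\Lambda\}\,\Delta(R/\epsilon)^k,$$
with $\Delta$ the scalar worst-case shift (1).

### 5.3 Incorporating the Variance: An Optimal Predictor

For a bounded scalar function $\phi$, let $q_\phi(z,t)$ be the lower $\Phi(t)$-quantile of $\phi(z+\mathbf e)$. Given $T\ge1$, define the weighted trimmed mean
$$S\phi(z)=\frac1{2T}\int_{-T}^{T}q_\phi(z,t)\,dt.$$
We apply $S$ to vector functions coordinatewise.

Write $[a\to x]_r$ for the point reached by moving from $a$ toward $x$ through distance $\min\{r,\|x-a\|\}$. Let $\mathsf B$ be the smallest axis-parallel box containing $\mathcal Y$, and let $D$ be its diameter. With constants $K_0,K_1\ge1$ fixed in Appendix B, set
$$T=\max\{1,4K_0\Lambda\},\qquad \rho=\frac{K_0R}{\sigma T},\qquad \lambda=\frac{4K_0\rho}{\epsilon},\qquad h=2K_1\sqrt{\frac{2C}{\Phi(-T)}}.$$
The seed consists of two independent uniform points $\xi,\xi'$ of one grid cell. It is drawn once, independently of the clean input, and may be revealed to the adversary.

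> **Algorithm 1: Prediction and Certification at $z$** (for $k<\infty$)
>
> 1. Stabilize the mean: $u=[Sf\to m]_{(T^{-2}-v)_+}$.
> 2. Average after unrolling: $a=\beta\big(S[P_{k-1}(f+\xi)]\big)$.
> 3. Measure the mass near the cut: for $I=\mathbf 1\{\tau_{k-1}(f+\xi)\le h\}$, put $p=\mathbb E I(z+\mathbf e)$ and $\chi=SI$.
> 4. Correct toward the mean: $w=[a\to u]_{\eta+D\chi}$.
> 5. Put $x=w+\xi'$. Let $y=\gamma(P_k(x))$ if $\tau_k(x)\ge\lambda$, and $y=\gamma(P_0(x))$ otherwise.
> 6. **Predict** $g(z)=\Pi([y\to w]_{2\eta})$.
> 7. **Certify** if one of the following holds:
>    - (a) $p<\Phi(-2T)$;
>    - (b) $\tau_k(x)\ge\lambda+\rho$;
>    - (c) $\tau_k(x)<\lambda-\rho$ and $\tau_0(x)>\rho$.

Given the seed, every quantity depends only on the distribution of $f(z+\mathbf e)$.

**Proposition 5.3 (Certification Rate).** *Let $k<\infty$ and let $C,\epsilon,\Lambda$ be as in Theorem 5.2. The following hold for every $d$ and $f$.*

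1. *For every seed, $g$ is faithful and is robust at each certified input.*
2. *For every input, the probability over the seed of not being certified is at most the right side of (3).*
3. *For every input $z$, we have $g(z)=\Pi(m(z))$ except with probability at most $Ke^{K\Lambda^2}V(z)^{k/2}$.*

*Proof Sketch.* (See Appendix B for the full proof.) The unrolled average $a$ is always stable. At low variance, it is inaccurate only if the outputs concentrate near the cut, in which case Step 4 replaces it by the mean. A random cut attracts this much mass with probability of order $h^k$. Only then can $w$ leave the region where $\Pi$ is stable. Step 5 makes the retraction piecewise constant within distance $\lambda$ of its singularities. The remaining failures lie near jumps, and these have probability of order $\rho\lambda^k$. ∎

By Fubini's theorem, for each $f$ and $\mu$ some seed attains the upper bound in (3). Part 3 shows that agreement with the projected mean degrades gradually above the variance threshold.

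### 5.4 Worst-Case Function

**Proposition 5.4 (Unavoidable Failures).** *Under the hypotheses of Theorem 5.2(2), there are a piecewise constant $f$ and a box in $\mathbb R^d$ with the following property. Let $g$ be any predictor with $\|g(z)-\Pi(m(z))\|\le\eta/10$ whenever $V(z)\le C$. Then the fraction of the box on which $g$ is not robust is at least the left side of (3).*

*Proof Sketch.* (See Appendix C for the full proof.) Consider the circle with $\sigma=1$ and $\Lambda\le1$. We make $f$ wind once, with variance at most $C$, along a loop of length about $C^{-1/2}$. This forces a non-robust set of area at least $cR^2/\epsilon$. A round loop would enclose area about $C^{-1}$. We instead fold the loop into a square of area $O(C^{-1/2})$, leaving gaps wide enough that noise rarely reaches a distant part of it. ∎

Thus neither approximate faithfulness nor a uniform test distribution improves the rate.

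### 5.5 Large Radius Setting

Beyond the range of Theorem 5.2, the topology no longer affects the rate.

**Proposition 5.5 (Large Radii).** *Suppose $\epsilon\le c$, $0<C\le\epsilon^4$ and $\Lambda\ge K\ell$. For every $\mathcal Y$ and every $d\ge1$,*
$$c\min\Big\{1,\frac{R}{\sigma\ell}\Big\}\le\mathcal F\le K\min\Big\{1,\frac{R}{\sigma\ell}\Big\}.$$

The proof is in Appendix D.

## 6 Estimation of the Certificate

In practice, we run Algorithm 1 on the empirical distribution of $s$ independent noisy evaluations. To absorb sampling error in Step 7, we replace $\Phi(-2T)$ by $\frac34\Phi(-2T)$ and $\rho$ by $2\rho$.

**Proposition 6.1 (Finite Samples).** *In the setting of Proposition 5.3, let $\alpha\in(0,1)$ and*
$$s\ge \frac{Ke^{K\Lambda^2}\log(2/\alpha)}{\min\{R/\sigma,\epsilon\}^2}.$$
*At every input, the empirical test issues a false certificate for $g$ with probability at most $\alpha$. Over the seed and the samples, it declines to certify with probability at most $\alpha$ plus the right side of (3), with a larger $K$.*

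The proof is in Appendix E. As usual in randomized smoothing, the certificate concerns the population predictor.

Our results have several limitations. The predictor is tuned to $(R,\epsilon,C)$. We do not determine the constant in the exponent of (3), or the precise behavior in the transition range $c\ell<\Lambda<K\ell$. The constants are not optimized, and we report no experiments.

## Impact Statement

This work is theoretical. It identifies failures that no faithful smoothing rule can remove from systems predicting angles or poses, and shows how to make them rare and detectable. We foresee no specific harmful use.

---

# Appendix

Appendix A collects the analytic and geometric lemmas. Appendices B and C prove the upper and lower bounds of Theorem 5.2. Appendix D treats large radii, and Appendix E treats estimation.

## A Useful Lemmas

We use the Gaussian comparison underlying Theorem 1 of Cohen et al. (2019). For a Borel set $A$ and $\|z-z'\|\le\sigma r$,
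$$\Pr(z+\mathbf e\in A)\ge\Phi(t)\quad\Longrightarrow\quad\Pr(z'+\mathbf e\in A)\ge\Phi(t-r). \tag{4}$$
Increasing $t$ slightly gives the version with both inequalities strict.

We also use that $[a\to x]_r$ is $1$-Lipschitz in each of $a$, $x$ and $r$. For $r$ this is immediate. For $a$ and $x$, it holds because projection onto a ball and the identity minus that projection are both nonexpansive.

**Lemma A.1 (Quantile Averages).** *If $\phi$ takes values in an interval of length $W$, then $S\phi$ is $W/(2\sigma T)$-Lipschitz. If $\phi(z+\mathbf e)$ lies in a closed interval with probability greater than $\Phi(T)$, then $S\phi(z)$ lies in that interval.*

*Proof.* Let $r=\|z-z'\|/\sigma$. As in Chiang et al. (2020), (4) gives $q_\phi(z',t)\le q_\phi(z,t+r)$. Hence
$$S\phi(z')-S\phi(z)\le\frac1{2T}\int_0^r\big(q_\phi(z,T+t)-q_\phi(z,-T+t)\big)\,dt\le\frac{Wr}{2T}.$$
Exchanging $z$ and $z'$ proves the first claim. In the second, every quantile at a level in $[\Phi(-T),\Phi(T)]$ lies in the given interval. ∎

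**Lemma A.2 (Stabilized Mean).** *For every $T\ge1$, the map $u$ of Step 1 takes values in $\mathsf B$ and is $K/(\sigma T)$-Lipschitz. There is a constant $c_0\in(0,\eta^2/16]$ such that $u(z)=m(z)$ whenever*
$$V(z)\le c_0T^{-4}\Phi(-T). \tag{5}$$

*Proof.* Both $Sf$ and $m$ take values in the convex set $\mathsf B$, so $u$ does too. Differentiating the Gaussian density in a unit direction $\omega$ gives
$$\partial_\omega m=\sigma^{-2}\,\mathbb E[(f-m)\langle\omega,\mathbf e\rangle],\qquad \partial_\omega v=\sigma^{-2}\,\mathbb E[\|f-m\|^2\langle\omega,\mathbf e\rangle].$$
By Cauchy–Schwarz, $\|\partial_\omega m\|\le\sqrt v/\sigma$ and $|\partial_\omega v|\le D\sqrt v/\sigma$. The first bound is the variance–gradient inequality used by Zhang and Frank.

By these bounds and Lemma A.1, the continuous map $u-Sf$ is locally $K/(\sigma T)$-Lipschitz on the open set $\{v<T^{-2}\}$. It vanishes outside that set. Splitting any segment at its first and last points outside the set gives the global Lipschitz bound.

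Now assume (5), and put $y^*=\Pi(m(z))$ and $\kappa=\sqrt{2V(z)/\Phi(-T)}$. Markov's inequality gives
$$\Pr\big(\|f(z+\mathbf e)-y^*\|\le\kappa\big)>\Phi(T). \tag{6}$$
Lemma A.1 yields $\|Sf-y^*\|\le\sqrt n\,\kappa$, and also $\|m-y^*\|\le\sqrt V\le\kappa$. For small $c_0$,
$$\|Sf-m\|\le(\sqrt n+1)\sqrt{2c_0}\,T^{-2}\le T^{-2}-v.$$
Thus $u=m$. ∎

**Grid projections.** Use the grid $b\mathbb Z^n$ with $b=\eta/(10\sqrt n)$, so that cells have diameter $\eta/10$. Seeds are uniform on $[0,b]^n$. Let $\Sigma_j$ be the union of the closed $j$-dimensional faces of the grid.

Let $o(x)$ be the center of the half-open cell containing $x$. Sort the numbers $|x_i-o_i(x)|$ as $\tau_0(x)\le\dots\le\tau_{n-1}(x)$, and define
$$P_j(x)_i=o_i(x)+\frac b2\operatorname{clip}_{[-1,1]}\frac{x_i-o_i(x)}{\tau_j(x)}.$$
If the denominator is zero, the clipped quotient means the sign of the numerator, with $\operatorname{sign}0=1$. At least $n-j$ of the clipped quotients are $\pm1$. Thus $P_j(x)$ lies in $\Sigma_j$ and in the closed cell of $x$. In particular, $P_0$ rounds to a nearest vertex.

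**Lemma A.3 (Stability of Grid Projections).**

1. *Each $\tau_j$ is $1$-Lipschitz. If $\tau_j(x)>0$, then $\|P_j(x')-P_j(x)\|\le\|x'-x\|/\tau_j(x)$ for all $x'$. If $\|x'-x\|<\tau_0(x)$, then $P_0(x')=P_0(x)$.*
2. *Fix $x$ and $0<r\le t$, and evaluate the $\tau_j$ at $x+\xi$ for a uniform seed $\xi$. Then*
$$\Pr(\tau_j\le t)\le Kt^{j+1},\qquad \Pr(|\tau_j-t|\le r)+\Pr(\tau_j\le t,\ \tau_0\le r)\le Krt^j.$$

*Proof.* The number $|x_i-o_i(x)|$ is the distance from $x_i$ to $b(\mathbb Z+\frac12)$. Order statistics of these distances are $1$-Lipschitz.

With the denominator frozen at $\tau=\tau_j(x)\le b/2$, each coordinate of $P_j$ is continuous across cell walls and is $b/(2\tau)$-Lipschitz. Changing the denominator to $\tau'\ge0$ changes a clipped quotient by at most $|\tau-\tau'|/\tau$. Each coordinate therefore changes by at most $b\|x'-x\|/\tau$, and $b\sqrt n\le1$. If $\|x'-x\|<\tau_0(x)$, no coordinate crosses a rounding threshold. This proves part 1.

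At $x+\xi$, the $n$ distances are independent and uniform on $[0,b/2]$. The first event in part 2 requires $j+1$ of them to be at most $t$. Each other event requires one of them to lie in a fixed interval of length at most $2r$, and $j$ others to be at most $2t$. A union bound over the choices of coordinates proves part 2. ∎

Fix a cube $\mathsf Q$, made of grid cells, that contains the $1$-neighborhood of $\mathsf B$. Let $A$ be the union of its closed cells that meet $\mathcal Y_{2\eta}$. Then $\mathcal Y_{2\eta}\subset A\subset\mathcal Y_{3\eta}$.

**Lemma A.4 (Maps Back to the Output Space).** *Either $k\le n-1$ or $\mathcal Y$ is contractible.*

1. *If $k\le n-1$, there are Lipschitz maps $\beta:\mathsf Q\to\mathcal Y$ and $\gamma:\Sigma_k\cap\mathsf Q\to\mathcal Y$ that are within $\eta/10$ of $\Pi$ on $\Sigma_{k-1}\cap A$ and $\Sigma_k\cap A$, respectively.*
2. *If $\mathcal Y$ is contractible, there is a Lipschitz map $\beta:\mathsf Q\to\mathcal Y$ within $\eta/10$ of $\Pi$ on all of $A$.*

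*Proof.* As a connected neighborhood retract, $\mathcal Y$ is path connected. Extend $\Pi|_A$ over the faces of $\mathsf Q$ in order of dimension. This is possible through dimension $k$, since maps into $\mathcal Y$ from spheres of dimension less than $k$ are null-homotopic.

If $k\ge n$, the extension retracts $\mathsf Q$ onto $\mathcal Y$. Then $\mathcal Y$ is contractible, and we have a continuous map as in part 2.

If $k\le n-1$, the extension gives a continuous $\gamma$. Its restriction to $\Sigma_{k-1}\cap\mathsf Q$ maps a $(k-1)$-dimensional complex into a $(k-1)$-connected space, so it is null-homotopic. By the homotopy extension property, this restriction extends to a continuous $\beta$ on $\mathsf Q$.

To make the maps Lipschitz, approximate each within $\eta/20$ by a polynomial map and compose with $\Pi$. ∎

Let $k<\infty$, $x\in\mathcal Y_\eta$ and $j\le k$. For every seed, $\|P_j(x+\xi)-x\|\le\eta/5$. Since $\Pi$ is $2$-Lipschitz,
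$$\|\gamma(P_j(x+\xi))-\Pi(x)\|\le\frac\eta2,\qquad \|\beta(P_{k-1}(x+\xi))-\Pi(x)\|\le\frac\eta2. \tag{7}$$

## B Proof of the Upper Bound

We have $T^{-4}\Phi(-T)\ge ce^{-T^2}$ for $T\ge1$. Hence, for any choice $T=\max\{1,K\Lambda\}$, taking the constant $c$ in Theorem 5.2 small enough ensures
$$C\le c_0T^{-4}\Phi(-T). \tag{8}$$

**Proof of Theorem 5.2(1).** Take $g=\Pi([\beta(u)\to u]_{2\eta})$, with $\beta$ from Lemma A.4(2). This map is $K/(\sigma T)$-Lipschitz, so it is robust everywhere for $T=\max\{1,K\Lambda\}$. If $V(z)\le C$, then (8) and Lemma A.2 give $u=m\in\mathcal Y_\eta$. Thus $\|\beta(u)-u\|\le2\eta$ and $g=\Pi(m)$. ∎

**Proof of Proposition 5.3.** By Lemmas A.1, A.2 and A.4, the maps $u$, $a$, $\chi$ and $w$ are $K/(\sigma T)$-Lipschitz. The constant is independent of $T$, $h$ and the seed. Choose $K_0\ge1$ so that $w$ is $K_0/(\sigma T)$-Lipschitz and $\gamma$ is $K_0$-Lipschitz. Under a perturbation of norm at most $R$, the point $w\in\mathsf B$ then moves by at most
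$$\rho=\min\{K_0R/\sigma,\ \epsilon/4\}.$$
Choose $K_1\ge1$ with $\sqrt n\operatorname{Lip}(\beta)/K_1\le\eta/4$.

If $w\in\mathcal Y_\eta$, then (7) gives $\|y-w\|\le2\eta$ in both branches of Step 5. Therefore
$$w\in\mathcal Y_\eta\quad\Longrightarrow\quad g=\Pi(w). \tag{9}$$

**Step 1 (Faithfulness).** Suppose $z$ satisfies (5), so that $u=m$. Take $y^*$ and $\kappa$ as in (6), and note that $\|m-y^*\|\le\eta/4$.

First suppose $\tau_{k-1}(y^*+\xi)>K_1\kappa$. On the event in (6), Lemma A.3 puts $P_{k-1}(f+\xi)$ within $1/K_1$ of $P_{k-1}(y^*+\xi)$. By Lemma A.1, its quantile average is within $\sqrt n/K_1$ of that point. With (7), this gives $\|a-y^*\|\le3\eta/4$. Hence $\|a-m\|\le\eta$ and $w=m$.

Next suppose $\tau_{k-1}(y^*+\xi)\le K_1\kappa$ and $V(z)\le C$. On the event in (6), we have $\tau_{k-1}(f+\xi)\le(K_1+1)\kappa\le h$. Lemma A.1 gives $\chi=1$, so again $w=m$.

In both cases, (9) gives $g(z)=\Pi(m(z))$. By (8), $g$ is faithful.

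The first case did not use $V(z)\le C$, and its hypothesis fails with probability at most $K\kappa^k$. This proves part 3 under (5). If (5) fails, the bound in part 3 is at least one for large $K$.

**Step 2 (Soundness).** Let $\|z'-z\|\le R$.

Under (a), inequality (4) and $R/\sigma\le T$ give $p(z')<\Phi(-T)$. Thus $\chi=0$ and $w\in\mathcal Y_\eta$ at both inputs. By (9), $\|g(z')-g(z)\|\le2\rho\le\epsilon$.

Under (b), both inputs use $P_k$ in Step 5. Lemma A.3 gives $\|y(z')-y(z)\|\le K_0\rho/\lambda=\epsilon/4$. Under (c), both inputs use $P_0$, and $y(z')=y(z)$. In either case,
$$\|g(z')-g(z)\|\le2(\epsilon/4+\rho)\le\epsilon.$$

**Step 3 (Probability of certification).** Fubini's theorem and Lemma A.3 give $\mathbb E_\xi\,p\le Kh^k$. By Markov's inequality, (a) fails with probability at most $Kh^k/\Phi(-2T)$.

Now fix $\xi$, which determines $p$ and $w$. If (b) and (c) both fail, then either $|\tau_k(x)-\lambda|\le\rho$, or $\tau_k(x)\le\lambda$ and $\tau_0(x)\le\rho$. By Lemma A.3, this has probability at most $K\rho\lambda^k$ over $\xi'$. The probability of no certificate is therefore at most
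$$\frac{Kh^k\rho\lambda^k}{\Phi(-2T)}\le KC^{k/2}e^{KT^2}\,\epsilon\Big(\frac\rho\epsilon\Big)^{k+1}\le K\epsilon\min\{1,\Lambda\}^{k+1}C^{k/2}e^{K\Lambda^2}.\qquad∎$$

## C Proof of the Lower Bound

The first lemma is a covering version of the familiar principle that a non-contractible sphere has positive filling volume (cf. Gromov, 1983).

**Lemma C.1 (Size of a Filling).** *Let $G$ be a continuous map from a closed $(k+1)$-ball into $\mathsf B$. Suppose its boundary values lie in $\mathcal Y$ and are not null-homotopic there. If $M$ closed balls of radius $r$ cover the part of its image outside $\mathcal Y_\eta$, then $M\ge cr^{-(k+1)}$.*

*Proof.* Otherwise, Lemma A.3 and a union bound give a seed with $\tau_k(x+\xi)>2r$ at all $M$ centers. Define on $\mathsf B$
$$H(x)=\Pi\big([\gamma(P_k(x+\xi))\to x]_{2\eta}\big).$$
This map is continuous on the intersection of $\mathsf B$ with each covering ball. By (7), it equals $\Pi$ on $\mathsf B\cap\mathcal Y_\eta$. It is therefore continuous on the union of these finitely many closed sets. Then $H\circ G$ is a null-homotopy of the boundary values in $\mathcal Y$, a contradiction. ∎

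**Lemma C.2 (A Folded Loop).** *Let $L=4^J$ with $J\ge1$. There are a closed topological disc $\Omega\subset[0,2\sqrt L]^2$, made of unit lattice squares, and a map $\vartheta:\mathbb Z^2\to\mathbb R/\mathbb Z$ with the following properties.*

1. *Along successive lattice points of $\partial\Omega$, the map $\vartheta$ increases in steps of $0$ or $1/L$ and winds once.*
2. *For $\mathbf p\in\partial\Omega\cap\mathbb Z^2$ and $\mathbf q\in\mathbb Z^2$, we have $\operatorname{dist}(\vartheta(\mathbf p+\mathbf q),\vartheta(\mathbf p))\le16^{\|\mathbf q\|_\infty}/L$.*

*Proof.* Moore's curve orders $\{0,\dots,2^J-1\}^2$ cyclically so that consecutive points are lattice neighbors and each dyadic subsquare is visited in one consecutive run. Put
$$x_0=0,\qquad x_i=x_{i-1}+1+\operatorname{val}(i)\quad(1\le i<2^J),$$
where $\operatorname{val}(i)$ is the exponent of $2$ in $i$. Then $x_i\le2i$.

Place node $(i,j)$ at $(x_i,x_j)$ and join consecutive nodes by segments. This gives a simple closed lattice polygon. Let $\Omega$ be the disc it bounds. To define $\vartheta$, round each coordinate to the nearest $x_i$, breaking ties downward, and divide the cyclic position of the resulting node by $L$. The rounding switches once along each segment, which proves part 1.

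Suppose two nodes are at sup-distance at most an integer $t\ge0$. Crossing an index divisible by $2^t$ costs distance at least $t+1$. The nodes therefore belong to one dyadic subsquare of side $2^{\min\{t,J\}}$, and their cyclic positions differ by at most $4^t-1$.

A boundary point $\mathbf p$ lies on a segment between consecutive nodes and rounds to one of them. The point $\mathbf p+\mathbf q$ rounds to a node within sup-distance $2\|\mathbf q\|_\infty$ of one of these two. Taking $t=2\|\mathbf q\|_\infty$ proves part 2. ∎

**Proof of Proposition 5.4.** It suffices to treat $d=k+1$. In higher dimensions, let $f$ ignore the extra coordinates, multiply the box by a cube, and argue on each slice.

In this proof, put
$$c_1=\frac{\eta}{8k\sqrt{k+1}},\qquad T=\max\{1,c_1\Lambda\}.$$
Rescale the input space so that $\sigma=1/T$. Then $R=\epsilon\Lambda/T\le\epsilon/c_1\le1$. The integer $N=\lceil\sqrt{k+1}/R\rceil$ satisfies
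$$c_1\le\epsilon N\le2\sqrt{k+1}\,T/\Lambda. \tag{10}$$

**Step 1 (The base function).** Fix a Lipschitz map $\psi:[0,1]^k\to\mathcal Y$ that equals a point $y_0$ on the boundary and represents a nontrivial element of $\pi_k(\mathcal Y,y_0)$. To obtain one, make a non-null-homotopic map $S^k\to\mathcal Y$ Lipschitz as in Lemma A.4. Then precompose with a Lipschitz quotient map $[0,1]^k\to S^k$ that collapses the boundary. Extend $\psi$ periodically in its first coordinate and by $y_0$ in the others.

Let $L$ be a power of four, chosen below. The set $\mathsf D=\Omega\times[0,L]^{k-1}$ is a topological $(k+1)$-ball made of unit cubes. Interpolate $\vartheta$ linearly along $\partial\Omega$ to obtain $\theta:\partial\Omega\to\mathbb R/\mathbb Z$. On $\partial\mathsf D$, define
$$\bar\psi(x,x')=\begin{cases}\psi(\theta(x),x'/L),&x\in\partial\Omega,\\ y_0,&\text{otherwise.}\end{cases}$$
This is $\psi$ composed with a map $\partial\mathsf D\to[0,1]^k/\partial[0,1]^k$. That map has degree $\pm1$, because a generic point has one preimage, near which the map is a homeomorphism. Hence $\bar\psi$ is not null-homotopic. It is $K/L$-Lipschitz on each unit face of $\partial\mathsf D$.

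For $\mathbf p\in\mathbb Z^{k+1}$, put
$$F(\mathbf p)=\psi\big(\vartheta(p_1,p_2),\,p_3/L,\dots,p_{k+1}/L\big),\qquad f(x)=F(\operatorname{round}(x)).$$
At each lattice point $\mathbf p\in\partial\mathsf D$, we have $F(\mathbf p)=\bar\psi(\mathbf p)$ and
$$\|F(\mathbf p+\mathbf q)-F(\mathbf p)\|\le K\,16^{\|\mathbf q\|_\infty}/L\qquad(\mathbf q\in\mathbb Z^{k+1}). \tag{11}$$
If $(p_1,p_2)\in\partial\Omega$, this follows from Lemma C.2. Otherwise some later coordinate of $\mathbf p$ is $0$ or $L$, so $F(\mathbf p+\mathbf q)$ is within $K\|\mathbf q\|_\infty/L$ of $y_0$.

**Step 2 (Low variance near the boundary).** Let $\mathbf p\in\partial\mathsf D$ be a lattice point and $\|z-\mathbf p\|_\infty\le2$. Since $\sigma\le1$, inequality (11), Cauchy–Schwarz and Gaussian exponential moments give
$$\mathbb E\|f(z+\mathbf e)-\bar\psi(\mathbf p)\|^2\le KL^{-2}\Pr\big(\operatorname{round}(z+\mathbf e)\ne\mathbf p\big)^{1/2}.$$
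If $\|z-\mathbf p\|_\infty\le1/4$, the probability is at most $2(k+1)e^{-T^2/32}$. Thus, for a constant $K_2$, the expectation is at most $K_2L^{-2}e^{-T^2/64}$ whenever
$$\|z-\mathbf p\|_\infty\le\tfrac14,\qquad\text{or}\qquad T=1\text{ and }\|z-\mathbf p\|_\infty\le2. \tag{12}$$

Choose a constant $L_0\ge4$ so that, for $L\ge L_0$, the map $\bar\psi$ is $c_1/\sqrt k$-Lipschitz on unit faces. Let $L$ be the smallest power of four with $L\ge L_0$ and $K_2L^{-2}e^{-T^2/64}\le C$. Because $\Lambda\le c\ell$,
$$L^{-1}\ge c\min\{1,\sqrt C\,e^{T^2/128}\}\ge c\sqrt C\,e^{c\Lambda^2}. \tag{13}$$
Under (12), we now have $V(z)\le C$ and $\|m(z)-\bar\psi(\mathbf p)\|\le\sqrt C$. The hypothesis on $g$ gives, for small $C$,
$$\|g(z)-\bar\psi(\mathbf p)\|\le\eta/10+2\sqrt C\le\eta/8. \tag{14}$$

**Step 3 (A randomly shifted grid).** Take the box
$$\mathsf X=[-1,2\sqrt L+1]^2\times[-1,L+1]^{k-1}.$$
Its volume is at most $KL^k$. Let $\nu$ be the volume of its non-robust part.

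Subdivide $\mathsf D$ into *fine cubes* of side $1/N$. Each has diameter at most $R$. Draw $\zeta$ uniformly from $[-\frac14,\frac14]^{k+1}$. Call a fine vertex $x$ *bad* if $g$ is not robust at $x+\zeta$, and *good* otherwise. Call a fine vertex $x\in\partial\mathsf D$ *astray* if $\|g(x+\zeta)-\bar\psi(x)\|>\eta/2$.

Let $n_1$, $n_2$ and $n_3$ count the bad vertices, the bad boundary vertices and the astray vertices, respectively. We claim that
$$\mathbb En_1\le KN^{k+1}\nu,\qquad \mathbb En_2\le KN^k\nu,\qquad \mathbb En_3\le KN^{k+1}\nu. \tag{15}$$

For a unit cube $U$ of $\mathsf D$, let $\nu_U$ be the non-robust volume in $U+[-\frac14,\frac14]^{k+1}$. These enlarged cubes have bounded overlap, so $\sum_U\nu_U\le K\nu$. Each vertex in $U$ is bad with probability at most $2^{k+1}\nu_U$. The cube contains at most $KN^{k+1}$ vertices, of which at most $KN^k$ lie on $\partial\mathsf D$. This proves the first two bounds.

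For the third, let $x$ be a vertex in a boundary face of $U$, and let $\mathbf p$ be a corner of that face. Then $\|\bar\psi(x)-\bar\psi(\mathbf p)\|\le c_1\le\eta/8$. If $T=1$, applying (14) at $x+\zeta$ shows that $x$ is not astray.

If $T>1$, fix a path of at most $kN$ fine edges from $x$ to $\mathbf p$ inside the face. If the path has no bad vertex, then (10) gives
$$\|g(x+\zeta)-g(\mathbf p+\zeta)\|\le kN\epsilon\le\eta/4.$$
Applying (14) at $\mathbf p+\zeta$ shows that $x$ is then not astray. Hence $x$ is astray with probability at most $KN\nu_U$, which proves (15).

**Step 4 (Few failures give a small filling).** Fix $\zeta$. Put $G(x)=g(x+\zeta)$ at good vertices and $G(x)=y_0$ at bad vertices. Interpolate multilinearly on each fine cube. Attach a collar $\partial\mathsf D\times[0,1]$ to $\mathsf D$, and extend $G$ over it by
$$(x,t)\longmapsto(1-t)G(x)+t\bar\psi(x).$$
This defines a continuous map from a $(k+1)$-ball into $\mathsf B$ with boundary values $\bar\psi$.

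The values at the good vertices of a fine cube are within $\epsilon$ of one another. On a fine boundary face, $\bar\psi$ varies by at most $c_1/N\le\epsilon$. Taking $\epsilon\le\eta/2$, we can describe the whole image as follows.

- A fine cube with no bad vertex maps into $\mathcal Y_\epsilon$.
- A fine cube with a bad vertex maps within $\epsilon$ of a segment in $\mathsf B$ with endpoint $y_0$.
- The collar over a fine face with no bad vertex maps within $\epsilon$ of the segment from $g(x+\zeta)$ to $\bar\psi(x)$, where $x$ is any vertex of the face. If $x$ is not astray, this image lies in $\mathcal Y_\eta$.
- The collar over a fine face with a bad vertex maps within $\epsilon$ of the triangle with vertices $y_0$, $G(x)$ and $\bar\psi(x)$. Here $x$ is a good vertex of the face if one exists, and any vertex otherwise.

The $\epsilon$-neighborhood of a segment in $\mathsf B$ is covered by $K/\epsilon$ balls of radius $2\epsilon$. For a triangle, $K/\epsilon^2$ balls suffice. Each vertex belongs to a bounded number of cubes and faces. Lemma C.1 therefore gives, for every $\zeta$,
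$$\frac{n_1+n_3}{\epsilon}+\frac{n_2}{\epsilon^2}\ge c\,\epsilon^{-(k+1)}.$$
Take expectations, and use (15) together with $1/\epsilon\le N/c_1$. With the upper bound in (10), this yields
$$\nu\ge c\,\epsilon\,(\epsilon N)^{-(k+1)}\ge c\,\epsilon\min\{1,\Lambda\}^{k+1}.$$
Dividing by the volume of $\mathsf X$ and applying (13) proves the proposition. ∎

## D Proof of Proposition 5.5

**Upper bound.** We combine the overlapping-ball argument of Kumar and Goldstein (2021) with a random threshold. Fix $y_0\in\mathcal Y$ and a finite $\epsilon/8$-net $\{y_i\}$ of $\mathcal Y$. Put
$$M(z)=\max_i\Pr\big(\|f(z+\mathbf e)-y_i\|\le\epsilon/4\big).$$
Draw $t$ uniformly from $[0,\ell/2]$. Predict $\Pi(m(z))$ when $V(z)\le C$. Otherwise, predict the first maximizing $y_i$ if $M(z)>\Phi(t)$, and $y_0$ if not. This predictor is faithful.

When $V(z)\le C$, the output mass farther than $\epsilon/8$ from $\Pi(m(z))$ is at most
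$$64C/\epsilon^2\le64e^{-\ell^2/2}<\Phi(-\ell/2),$$
provided $\epsilon$ is small. In particular, $M(z)>\Phi(t)$. Hence $g=y_0$ on $\{M\le\Phi(t)\}$. At every other input, the ball of radius $\epsilon/4$ about $g(z)$ has output mass greater than $1/2$.

Let $r=R/\sigma$. If $M(z)\le\Phi(t-r)$, then (4) shows that $g=y_0$ throughout the $R$-ball about $z$. Suppose instead that $M(z)>\Phi(t+r)$, with maximizer $y_i$. At each $z'$ in that ball, the $\epsilon/4$-ball about $y_i$ has mass greater than $\Phi(t)\ge1/2$. It must meet the $\epsilon/4$-ball about $g(z')$, so $\|g(z')-y_i\|\le\epsilon/2$.

In both cases $g$ is robust at $z$. The remaining thresholds have probability at most $4r/\ell$. Averaging over $\mu$ gives the upper bound.

**Lower bound.** Choose $y_\pm\in\mathcal Y$ at distance $D_0=\operatorname{diam}\mathcal Y$, and let $f=y_\pm$ according to the sign of $x_1$. Put $W=2\sigma\ell$, and let $\mu$ be uniform on $[-2W,2W]$ along the first axis.

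For $\pm z_1\ge W$, we have $\mathbb E\|f(z+\mathbf e)-y_\pm\|^2\le D_0^2C^2\le C$. A faithful predictor is thus within $2\sqrt C\le D_0/4$ of $y_\pm$ there.

Let $R'=\min\{R,W\}$. From each $x\in[-W-R',-W)$, take steps of length $R'$ until first reaching $[W,\infty)$. There are at most $2W/R'+2$ steps, and our hypotheses give $(2W/R'+2)\epsilon<D_0/2$. Each such progression therefore contains a non-robust point. Integrating over $x$ shows that the non-robust part of the segment has length at least $R'$. Its $\mu$-measure is at least $R'/(4W)$. ∎

## E Proof of Proposition 6.1

Fix the seed. Algorithm 1 uses the distributions of $2n+1$ bounded scalars: the coordinates of $f$, the coordinates of $P_{k-1}(f+\xi)$, and $I$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function has uniform error above $t$ with probability at most $2e^{-2st^2}$. With probability at least $1-\alpha$, all these errors are therefore at most
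$$t=\sqrt{\frac{\log((4n+2)/\alpha)}{2s}}.$$
On this event, the errors in $m$, $v$ and $p$ are at most $Kt$.

If a scalar $\phi\in[l_0,l_1]$ has distribution function $F_\phi$ under the noise, then
$$S\phi=l_1-\int_{l_0}^{l_1}\Psi(F_\phi(x))\,dx,\qquad \Psi(q)=\operatorname{clip}_{[0,1]}\frac{\Phi^{-1}(q)+T}{2T}.$$
The function $\Psi$ is $Ke^{T^2/2}$-Lipschitz. Thus the empirical value $\hat w$ satisfies $\|\hat w-w\|\le Ke^{T^2/2}t$. The stated sample size gives
$$\|\hat w-w\|\le\rho,\qquad |\hat p-p|\le\tfrac14\Phi(-2T).$$

If the empirical test accepts on this event, then the population test accepts, and $g$ is robust by Proposition 5.3. If it declines, then $p\ge\frac12\Phi(-2T)$, and conditions (b) and (c) fail at the population value $w$ with $3\rho$ in place of $\rho$. Since $3\rho\le\lambda$, Step 3 of Appendix B bounds the probability of this by a constant multiple of its original bound. ∎
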